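# Minimally supported discriminating designs and an alternation theorem for vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of experimental conditions needed to discriminate between several regression models is investigated. Braess and Dette [*Ann. Statist.* **41** (2013) 897–922] conjectured that a generic $T_p$-optimal design has $m+1$ support points, where $m$ is the largest number of parameters of a rival model. We disprove the conjecture and determine what remains of it in terms of efficiency. If the rival model is any weak Chebyshev system, some design with $m+1$ points has efficiency at least of order $1/\log m$, however many models are compared with it. The same holds for any number of nested polynomial rivals. For $k\le 2^m$ unrelated rivals with $d_1,\dots,d_k$ comparisons the order is $1/\sum_j\min\{d_j,\log m\}$. All three orders are sharp. The results follow from an alternation theorem for vector-valued functions: the error of best approximation exceeds the largest error on $m+1$ points by a factor of at most $O(\sqrt{\log m})$. The proof is constructive and rests on a Ptolemy inequality for hat matrices.

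## 1. Introduction

A basic question in the planning of experiments for model identification is at how many different conditions $x$ the relation
$$Y=\eta(x,\theta)+\varepsilon$$
has to be observed. A rival model with $m$ parameters can usually interpolate at $m$ points, so at least $m+1$ conditions are needed to reject it. We call a design with at most $m+1$ points *minimally supported*.

For two models the answer is classical. The $T$-optimality criterion of Atkinson and Fedorov (1975a) leads to a Chebyshev approximation problem, and for a linear rival there is an optimal design with $m+1$ points; see Dette and Titoff (2009). Atkinson and Fedorov (1975b) considered several models. Braess and Dette (2013) showed that the resulting $T_p$-criterion, a weighted sum over $d$ pairwise comparisons, is dual to the approximation of a function with values in $\mathbb R^d$. They derived the bound $n+1$ for the support, where $n$ counts the fitted parameters in all comparisons. This number is very large in Bayesian applications, which involve hundreds of comparisons [Dette, Melas and Guchenko (2015)]. The computed designs were much smaller, and Braess and Dette (2013, Conjecture 4.5) conjectured that the generic number of points is still $m+1$, with $m$ the largest dimension of a rival.

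Behind this conjecture lies the question of whether Chebyshev's alternation theorem survives for vector-valued functions. Characterizations of best approximations go back to Zukhovitskii and Stechkin (1956), and already the complex case may involve $2m+1$ points [Rivlin and Shapiro (1961)]. For a single rival, the estimates known to us for the loss on $m+1$ points come from linear projections. The theorem of Kadec and Snobar (1971) gives the efficiency $(1+\sqrt m)^{-2}$. For polynomials, interpolation at the Chebyshev nodes gives the order $1/\log^2m$, and no projection gives more [Cheney (1966), Chapter 6]. An equivalent extension problem for operators on subspaces of $L^1$ was studied for general spaces by Kalton and Pełczyński (1997).

In the present paper we determine the exact order of the worst-case loss for Chebyshev systems. Section 2 fixes the notation. In Section 3 we show that the bound $n+1$ is attained on an open set of problems, so the conjecture is false. We then state the main result: for every Chebyshev system, restricting the support to $m+1$ points costs only a factor of order $\log m$, uniformly in $d$. The proof has two parts.

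1. The hat matrix of a Chebyshev system satisfies a Ptolemy inequality. Consequently, unless a design has a large weight, its weights can be changed substantially while the hat matrix changes little (Section 4).
2. Repeated changes of this kind exchange entropy of the design for a small loss in the criterion. After $O(\log m)$ steps one principal component of the residuals is large, and a scalar approximation problem yields the design (Section 5).

The examples in Section 6 show that the orders are sharp and that the Chebyshev property is needed.

## 2. Preliminaries

A design $\xi$ is a probability measure with finite support on a compact set $\mathcal X\subset\mathbb R$. Let $\mathcal I$ be a set of $d$ comparisons $(i,j)$ with weights $p_{i,j}>0$. In the comparison $(i,j)$, model $i$ is fixed at a nominal parameter and gives a continuous function $\eta_i$. The *rival* model $j$ is fitted, and $V_j\subset C(\mathcal X)$ denotes its set of regression functions. The $T_p$-criterion is
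$$T(\xi)=\sum_{(i,j)\in\mathcal I}p_{i,j}\inf_{v\in V_j}\int(\eta_i-v)^2\,d\xi .$$
We number the rivals $1,\dots,k$ and let $d_j$ be the number of comparisons with rival $j$.

We assume that $T^*=\sup_\xi T(\xi)$ is positive and call $T(\xi)/T^*$ the *efficiency* of $\xi$. It is not affected by a common factor in the $p_{i,j}$. Put
$$\tau=\max\{T(\xi):\ \#\operatorname{supp}\xi\le m+1\}.$$
The maximum exists because $T$ is upper semicontinuous.

Except in Theorem 3.4, the $V_j$ are linear spaces, $m=\max_j\dim V_j$ and $n=\sum_jd_j\dim V_j$. Define $f=(\sqrt{p_{i,j}}\,\eta_i)_{(i,j)\in\mathcal I}$ and $\mathcal U=\prod_{(i,j)\in\mathcal I}V_j$. For compact $S\subset\mathcal X$ let
$$E(f;S)=\min_{u\in\mathcal U}\max_{x\in S}|f(x)-u(x)|,\qquad E(f)=E(f;\mathcal X),$$
where $|\cdot|$ is the Euclidean norm. By Theorems 3.2 and 4.2 of Braess and Dette (2013),
$$\max_{\operatorname{supp}\xi\subset S}T(\xi)=E(f;S)^2, \tag{2.1}$$
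and the maximum is attained by a design with at most $n+1$ points.

A space $V\subset C(\mathcal X)$ of dimension $m\ge 1$ is a *weak Chebyshev space* if it has a basis such that
$$\det\big(v_r(x_s)\big)_{r,s=1}^m\ge0\qquad\text{whenever }x_1<\dots<x_m .$$
Examples are polynomials, splines with fixed knots, exponential sums with fixed rates and rational functions with a fixed positive denominator [Karlin and Studden (1966)].

Suppose that there is a single rival $V$, so that $\mathcal U=V^d$. Let $\xi$ have positive weights $w_s$ at $x_1<\dots<x_N$. Its *hat matrix* $P$ is the orthogonal projection of $\mathbb R^N$ onto $\{(\sqrt{w_s}\,v(x_s))_s:v\in V\}$. Applying $\mathrm{Id}-P$ to the $N\times d$ matrix with rows $\sqrt{w_s}f(x_s)^T$ gives the residual matrix $R$. With $\|\cdot\|$ denoting the Frobenius norm, we have $T(\xi)=\|R\|^2$. Let
$$\lambda(\xi)=\max_{|e|=1}|Re|^2$$
be the size of the first principal component of the residuals.

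**Lemma 2.1.** *For a single linear rival, $\lambda(\xi)\le\tau$ for every design $\xi$. In particular, $T^*\le d\tau$.*

*Proof.* Let $e$ attain the maximum and put $g=e^Tf$. For every design, $|Re|^2$ is the value of the criterion for the scalar function $g$. By (2.1) with $d=1$, this criterion is maximized by a design $\zeta$ with at most $m+1$ points. Hence $\lambda(\xi)\le E(g)^2\le T(\zeta)$. Finally, $\|R\|^2\le d\lambda(\xi)$. ∎

## 3. The number of support points

### 3.1. The generic case

Braess and Dette (2013) call an optimal design *generic* if the number of support points is constant in a neighborhood of the nominal parameters. The next theorem disproves their conjecture for every $d\ge2$.

**Theorem 3.1.** *Let $\mathcal X=[-1,1]$. Consider $d$ comparisons, each with its own nominal function, where the rival in the $l$th comparison consists of the polynomials of degree less than $m_l$. For some $q$ there is a nonempty open set of $d$-tuples of nominal polynomials of degree at most $q$ for which every $T_p$-optimal design has exactly $n+1=m_1+\dots+m_d+1$ support points.*

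*Proof.* In $(-1,1)$ choose disjoint sets $\{x_0\},S_1,\dots,S_d$ with $\#S_l=m_l$, and let $S$ be their union. Let $a_l(x)$ be the coefficients of the divided difference on $S_l\cup\{x_0\}$, normalized by $a_l(x_0)=d^{-1/2}$ and extended by zero to $S$. The vector $a=(a_1,\dots,a_d)$ vanishes nowhere on $S$. Using bump functions, choose $f^0\in C^2$ such that $f^0=a/|a|$ and $(|f^0|^2)''<0$ on $S$, while $|f^0|<1$ elsewhere.

Let $\xi^0$ be the design on $S$ with weights proportional to $|a|$. The normal equations show that $0$ is a least squares fit to $f^0$ under $\xi^0$. Thus $T(\xi^0)=1=E(f^0)^2$. Every best approximation $u$ satisfies
$$1\ge\int|f^0-u|^2d\xi^0=1+\int|u|^2d\xi^0,$$
and so $u=0$.

Any optimal probability measure $\xi$ is carried by $S$ and has $0$ as a least squares fit. The divided difference is unique up to a factor, so the normal equations give $\xi(\{x\})f^0_l(x)=\xi(\{x_0\})a_l(x)$ on $S$. Hence $\xi=\xi^0$.

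Now let $f\to f^0$ in $C^2$. By compactness and these two uniqueness statements, the best approximations $u_f$ tend to $0$ and the optimal designs tend weakly to $\xi^0$. Eventually every optimal design therefore has mass near each point of $S$. By (2.1), its support consists of maximum points of $|f-u_f|^2$. This function is $C^2$-close to $|f^0|^2$, so it has at most one maximum point near each point of $S$ and none elsewhere. The support thus has exactly $n+1$ points for all $f$ in a $C^2$-neighborhood of $f^0$. Polynomials are dense in $C^2$, and the assertion follows. ∎

### 3.2. Efficiency of minimally supported designs

Throughout, let
$$L_m=1350\log(m+1).$$
The following theorem is our main result. It is proved in Sections 4 and 5.

**Theorem 3.2 (Alternation theorem).** *Let $V$ be a weak Chebyshev space of dimension $m$ and $\mathcal U=V^d$. For every $d$ and every continuous $f:\mathcal X\to\mathbb R^d$,*
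$$\max_{\#S\le m+1}E(f;S)\ \le\ E(f)\ \le\ \sqrt{L_m}\,\max_{\#S\le m+1}E(f;S). \tag{3.1}$$
*Equivalently, $T^*\le L_m\tau$.*

If the determinants in Section 2 are positive and $\#S=m+1$, then $E(f;S)=|\sum_sa_sf(x_s)|$. Here the $a_s$ are the alternating coefficients that annihilate $V$, normalized by $\sum|a_s|=1$. For $d=1$, Chebyshev's theorem gives equality on the left of (3.1). Since $L_m$ does not depend on $d$, Theorem 3.2 also covers the Bayesian criterion for every prior with finite support.

**Theorem 3.3 (Unrelated rivals).** *If $V_1,\dots,V_k$ are weak Chebyshev spaces of dimension at most $m$, there is a design with at most $m+1$ points whose efficiency is at least*
$$\Big(\sum_{j=1}^k\min\{d_j,L_m\}\Big)^{-1}.$$
*For all $m$, all $k\le2^m$ and all $d_1,\dots,d_k$, this bound is best possible up to an absolute factor.*

*Proof.* Write $T=\sum_jT_j$, where $T_j$ collects the comparisons with rival $j$. Since $T_j\le T$, Lemma 2.1 and Theorem 3.2 give $\sup T_j\le\min\{d_j,L_m\}\tau$. Summation over $j$ yields the bound. Sharpness is proved in Example 6.2. ∎

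The dependence on $k$ disappears if the rivals are contained in a common model of the following kind. We say that a space $V$ of dimension $m$ has the *de la Garza property* if for each design $\xi$ there is a design $\xi'$ with at most $m+1$ points such that
$$\int v^2d\xi\le\int v^2d\xi'\qquad\text{for all }v\in V.$$
Polynomials on an interval have this property by Gaussian quadrature [de la Garza (1954)]. Further examples are given by Yang (2010) and Dette and Melas (2011).

**Theorem 3.4 (Rivals in a common model).** *Let $V$ be a weak Chebyshev space of dimension $m$ with the de la Garza property. Let the rivals be arbitrary nonempty subsets of $V$, for instance nested polynomial models. Then some design with at most $m+1$ points has efficiency at least $1/(5L_m)$, for all $k$, $d$ and $p_{i,j}$.*

*Proof.* Replacing every rival by $V$ cannot increase the criterion. By Theorem 3.2 there is therefore a function $u\in V^d$ with $\epsilon:=\max_x|f(x)-u(x)|\le\sqrt{L_m\tau}$.

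The number $\sqrt{T(\xi)}$ is the $L^2(\xi)$-distance of $f$ from $\mathcal W=\prod_{(i,j)}\sqrt{p_{i,j}}\,V_j\subset V^d$. Hence
$$\sqrt{T(\xi)}\le\epsilon+\operatorname{dist}_\xi(u,\mathcal W)\le\epsilon+\operatorname{dist}_{\xi'}(u,\mathcal W)\le2\epsilon+\sqrt{T(\xi')} .$$
It follows that $T^*\le(2\sqrt{L_m}+1)^2\tau\le5L_m\tau$. ∎

## 4. Hat matrices of Chebyshev systems

In this section $P$ is the hat matrix of an arbitrary design for a weak Chebyshev space. For disjoint sets $A,B\subset\{1,\dots,N\}$ define
$$c(A,B)=\sum_{s\in A}\sum_{t\in B}P_{st}^2 .$$
Since $P$ is an orthogonal projection,
$$\sum_{t\ne s}P_{st}^2=P_{ss}-P_{ss}^2\le\tfrac14\qquad\text{for every }s. \tag{4.1}$$
We place $1,\dots,N$ on a circle. Four sets are *in cyclic order* if they lie, in the given order, in four consecutive disjoint arcs. Empty sets are allowed.

### 4.1. A Ptolemy inequality

We use a positivity theorem of Lam (2015, Theorems 2.1 and 3.1), which builds on Rhoades and Skandera (2005) and Postnikov (2006). A matching is *noncrossing* if it contains no two pairs $\{s,t\}$, $\{s',t'\}$ with $s<s'<t<t'$.

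**Lemma 4.1 (Lam).** *Let a real $m\times N$ matrix of rank $m$ have nonnegative maximal minors $\Delta_I$. There are numbers $F_{\sigma,U}\ge0$, indexed by noncrossing matchings $\sigma$ of subsets of $\{1,\dots,N\}$ and by sets $U$ of unmatched indices with $\#\sigma+\#U=m$, such that for all $m$-element sets $I,J$,*
$$\Delta_I\Delta_J=\sum_\sigma F_{\sigma,I\cap J}.$$
*The sum extends over the noncrossing matchings that pair $I\setminus J$ bijectively with $J\setminus I$.*

**Theorem 4.2 (Ptolemy inequality).** *If $A,B,C,D$ are in cyclic order, then*
$$e^{-2c(A,C)}+e^{-2c(B,D)}\ge1. \tag{4.2}$$

To explain the name, assign to two gaps on the circle the distance $\exp c(G,G^c)$, where $G$ is the arc between them. Then (4.2) is Ptolemy's inequality for four gaps. In the language of Nica and Špakula (2016), the logarithm of this distance is strongly hyperbolic. The expansion into loops used below is a standard device for double dimers; see Kenyon (2014).

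*Proof.* Enlarging the sets strengthens (4.2), so we may assume that they are arcs which cover the circle.

We may also assume that $P$ has rank $m$. Otherwise add points with weight $\epsilon$ until the rank is $m$. The block of the new hat matrix at the old points has the form $X(X^TX+\epsilon X_0^TX_0)^{-1}X^T$, where $X$ is the weighted design matrix. Simultaneous diagonalization of $X^TX$ and $X_0^TX_0$ shows that this block tends to $P$ as $\epsilon\to0$.

Thus $P=Z^TZ$, where $Z$ has $m$ orthonormal rows and maximal minors $\Delta_I\ge0$. For $\theta\in\mathbb R^N$, the Cauchy–Binet formula gives
$$\Gamma(\theta):=\det\big(\mathrm{Id}+\operatorname{diag}(e^{i\theta_s}-1)P\big)=\det\big(Z\operatorname{diag}(e^{i\theta_s})Z^T\big)=\sum_I\Delta_I^2\exp\Big(i\sum_{s\in I}\theta_s\Big).$$
Put
$$\theta^1=\tfrac\pi4(1_A-1_C),\qquad\theta^2=\tfrac\pi4(1_B-1_D),\qquad\theta^3=\tfrac\pi4(1_A+1_C).$$

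*Step 1.* We show that
$$|\Gamma(\theta^1)|^2+|\Gamma(\theta^2)|^2\ge|\Gamma(\theta^3)|^2. \tag{4.3}$$
Expand $|\Gamma(\theta)|^2$ as a sum over pairs $(I,J)$ and apply Lemma 4.1 to both factors of $(\Delta_I\Delta_J)^2$. This produces two noncrossing matchings $\sigma,\sigma'$ of the same set. Draw $\sigma$ by semicircles above the real axis and $\sigma'$ by semicircles below it. The result is a family of disjoint Jordan curves $\gamma$.

A pair $(I,J)$ with $I\cap J=U$ contributes to $(\sigma,\sigma',U)$ exactly when the matched indices belong alternately to $I\setminus J$ and $J\setminus I$ along each curve, and exhaust these two sets. There are two choices for each curve. Therefore
$$|\Gamma(\theta)|^2=\sum_{\sigma,\sigma',U}F_{\sigma,U}F_{\sigma',U}\prod_\gamma2\cos\theta(\gamma),\qquad\theta(\gamma)=\sum_{s\in\gamma}\epsilon_s\theta_s, \tag{4.4}$$
where the signs $\epsilon_s$ alternate along $\gamma$. The curve crosses the axis alternately upward and downward. We may thus take $\epsilon_s=1$ if the axis, traversed from left to right, enters the interior of $\gamma$ at $s$, and $\epsilon_s=-1$ if it leaves.

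The assertion (4.2) is invariant under cyclic relabeling. We may therefore assume that there are nonintegers $y_1<y_2<y_3<y_4$ such that $A,B,C$ consist of the indices in $(y_1,y_2)$, $(y_2,y_3)$, $(y_3,y_4)$, respectively. Let $\chi_r=1$ if $y_r$ lies inside $\gamma$ and $\chi_r=0$ otherwise. The sums of $\epsilon_s$ over the indices of $\gamma$ in $A,B,C,D$ are $\chi_2-\chi_1$, $\chi_3-\chi_2$, $\chi_4-\chi_3$, $\chi_1-\chi_4$. Hence
$$\begin{aligned}\theta^1(\gamma)&=\tfrac\pi4(\chi_2+\chi_3-\chi_1-\chi_4),\\ \theta^2(\gamma)&=\tfrac\pi4(\chi_3+\chi_4-\chi_1-\chi_2),\\ \theta^3(\gamma)&=\tfrac\pi4(\chi_2+\chi_4-\chi_1-\chi_3).\end{aligned}$$

If $\gamma$ encloses none or all of the four points, the three cosines equal $1$. If it encloses one or three, they all equal $2^{-1/2}$. If it splits the points into two pairs, one cosine is $0$ and the others are $1$, and the splitting determines which one vanishes.

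The interiors of disjoint Jordan curves are nested or disjoint, so two curves cannot induce different splittings into pairs. Consequently, for each term of (4.4), at most one of the three products vanishes, and the others are equal and positive. This proves (4.3).

*Step 2.* We show that $\Gamma(\theta^3)\ne0$ and
$$|\Gamma(\theta^1)|^2\le e^{-2c(A,C)}|\Gamma(\theta^3)|^2. \tag{4.5}$$
Let $W$ be the principal submatrix of $2P-\mathrm{Id}$ on $A\cup C$. Let $\Omega$ be diagonal with entries $1$ on $A$ and $-1$ on $C$, and put $\kappa=\cot(\pi/8)$. Since $(e^{iy}-1)^{-1}=-\frac12-\frac i2\cot(y/2)$, there is a common factor $b>0$ such that
$$|\Gamma(\theta^1)|=b\,|\det(W-i\kappa\Omega)|,\qquad|\Gamma(\theta^3)|=b\,|\det(W-i\kappa\,\mathrm{Id})|.$$
The matrix $G=W^2+\kappa^2\mathrm{Id}$ has its eigenvalues in $[\kappa^2,1+\kappa^2]$. Thus $\Gamma(\theta^3)\neq0$. Multiplying each of the two matrices by its adjoint, we obtain
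$$\frac{|\Gamma(\theta^1)|^2}{|\Gamma(\theta^3)|^2}=\det(\mathrm{Id}+iY),\qquad Y=\kappa\,G^{-1/2}(W\Omega-\Omega W)G^{-1/2},$$
where $\mathrm{Id}+iY$ is positive semidefinite.

As $Y$ is real and skew-symmetric, the nonzero eigenvalues of $iY$ form pairs $\pm\beta_r$ with $0<\beta_r\le1$. The determinant is therefore
$$\prod_r(1-\beta_r^2)\le\exp(-\|Y\|^2/2).$$
Finally,
$$\|Y\|^2\ge\frac{\kappa^2}{(1+\kappa^2)^2}\|W\Omega-\Omega W\|^2=\frac18\cdot32\,c(A,C),$$
which proves (4.5).

Since $\frac\pi4(1_B+1_D)=\frac\pi4-\theta^3$, the value of $\Gamma$ at this vector has modulus $|\Gamma(\theta^3)|$. Step 2 applied to $B,D$ therefore gives $|\Gamma(\theta^2)|^2\le e^{-2c(B,D)}|\Gamma(\theta^3)|^2$. Inserting both bounds into (4.3) completes the proof. ∎

### 4.2. A slowly varying function

The next result is a bound for a spectral gap, analogous to the inequality of Weinstock (1954) for the first Steklov eigenvalue. The vector $a$ need not consist of the weights of the design.

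**Theorem 4.3.** *Let $a\in\mathbb R^N$ be a probability vector with $\max_sa_s\le1/20$. There is a vector $\varphi\in[-1,1]^N$ such that*
$$\sum_sa_s\varphi_s=0,\qquad\frac1{10}\le\sum_sa_s\varphi_s^2\le\frac14,$$
$$\|P\operatorname{diag}(\varphi)(\mathrm{Id}-P)\|^2=\sum_{s<t}P_{st}^2(\varphi_s-\varphi_t)^2\le7. \tag{4.6}$$

*Proof.* The identity in (4.6) follows from $P^2=P=P^T$. We call the sum in (4.6) the *energy* of $\varphi$. Put $\delta=\frac12\log2$. By (4.2), at least one of $c(A,C)$ and $c(B,D)$ is at most $\delta$ for any four sets in cyclic order.

*Choice of the arcs.* Cut the circle into four arcs, each of $a$-mass at least $1/5$. Label them $A,B,C,D$ in cyclic order so that $c(A,C)\le\delta$. While $c(B,D)>\delta+\frac14$, move the first index of $B$ to $A$. By (4.1), after each move we still have $c(B,D)>\delta$, and hence $c(A,C)\le\delta$. The process ends with
$$c(A,C)+c(B,D)\le2\delta+\tfrac14<1. \tag{4.7}$$

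Next split $B$ into an initial part $B_1$ and a final part $B_2$. Start with $B_1=\emptyset$, and move the first index of $B_2$ to $B_1$ while $c(A,B_2)>\delta+\frac14$. The same argument for $A,B_1,B_2,C$ gives
$$c(A,B_2)+c(B_1,C)<1. \tag{4.8}$$

*Construction on $B$.* Set $\psi=1$ on $A$ and $\psi=0$ on $C$. We extend $\psi$ to $B$, with values in $[0,1]$, so that the pairs in $A\cup B\cup C$ with at least one index in $B$ have energy at most $8/3$.

Let $\mu_s=c(\{s\},A\cup C)$ for $s\in B$. If $\sum\mu_s<1$, it suffices to put $\psi=1$ on $B$. Otherwise assign to the indices of $B$, in their order, adjacent intervals $J_s\subset\mathbb R$ of lengths $\mu_s$. Shift these intervals so that they cover $[0,1]$ and the point $\beta$ separating $B_1$ from $B_2$ lies in $[0,1]$. Let $z_s$ be the midpoint of $J_s$ and define
$$\psi_s=1-\min\{1,\max\{0,z_s\}\}.$$
By (4.8) and Jensen's inequality, the pairs between $B$ and $A\cup C$ have energy at most
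$$1+\sum_{s\in B_1}\mu_s(z_s)_+^2+\sum_{s\in B_2}\mu_s(1-z_s)_+^2\le1+\frac{\beta^3+(1-\beta)^3}3\le\frac43 .$$

The pairs within $B$ have energy
$$2\iint_{0<y<y'<1}c\big(\{s:z_s<y\},\{t:z_t>y'\}\big)\,dy\,dy'. \tag{4.9}$$
Fix $y<y'$ that are not endpoints of the intervals. Let $B^0$ consist of the indices for which $J_s$ meets $[y,y']$, and let $B^-$, $B^+$ be the parts of $B$ before and after $B^0$. Then $c(B^0,A\cup C)\ge y'-y$. Theorem 4.2 for $B^-,B^0,B^+,C\cup A$ gives
$$c(B^-,B^+)\le g(y'-y),\qquad g(r)=-\tfrac12\log(1-e^{-2r}).$$
Each of the two sets in (4.9) contains at most one index of $B^0$. By (4.1), the integrand is at most $g(y'-y)+\frac12$. Since $\int_0^\infty g=\pi^2/24$, the expression (4.9) is at most $\pi^2/12+1/2<4/3$.

*Conclusion.* Define $1-\psi$ on $D$ in the same way, with the roles of $A$ and $C$ interchanged. The pairs between $A$ and $C$ and between $B$ and $D$ are covered by (4.7). The total energy is at most $1+16/3<7$.

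The function $\psi$ has values in $[0,1]$ and takes each of the values $0$ and $1$ with $a$-probability at least $1/5$. Its variance therefore lies in $[1/10,1/4]$. Take $\varphi=\psi-\sum_sa_s\psi_s$. ∎

## 5. The algorithm

We now consider a single weak Chebyshev rival $V$ of dimension $m$ and transform an optimal design into a minimally supported one. Let $H(a)=-\sum_sa_s\log a_s$ denote the entropy. For $a$ and $\varphi$ as in Theorem 4.3, define the probability vectors $a^\pm$ by $a_s^\pm=a_s(1\pm\varphi_s/2)$. The inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ gives
$$\tfrac12\big(H(a^+)+H(a^-)\big)\le H(a)-\tfrac1{80}. \tag{5.1}$$

### 5.1. The starting design

A starting design of small entropy is obtained by Maurey's sampling argument [Pisier (1981)].

**Lemma 5.1.** *There is a design $\xi_0$ with at most $(m+1)^2$ points and $T(\xi_0)\ge T^*/2$.*

*Proof.* Let $\xi$ be optimal. Subtracting its least squares fit from $f$ does not change $T$, so we may assume that $\int vf\,d\xi=0$ for all $v\in V$.

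The designs on $\operatorname{supp}\xi$ with the same information matrix $(\int v_rv_{r'}\,d\xi)$ form a polytope, whose vertices have at most $m(m+1)/2+1$ support points. Choose an $L^2(\xi)$-orthonormal basis $(u_r)$ of the restriction of $V$ to $\operatorname{supp}\xi$. On the polytope,
$$T(\zeta)=\int|f|^2d\zeta-\|b(\zeta)\|^2,\qquad b(\zeta)=\Big(\int u_rf\,d\zeta\Big)_r .$$

Let $\zeta_1,\zeta_2$ be independent, identically distributed random vertices with mean $\xi$. Then $\mathbb Eb(\zeta_1)=0$, and $T(\zeta_1)\ge0$ implies $\mathbb E\|b(\zeta_1)\|^2\le T^*$. Hence
$$\mathbb E\,T\big(\tfrac12(\zeta_1+\zeta_2)\big)=T^*-\tfrac12\mathbb E\|b(\zeta_1)\|^2\ge T^*/2 .$$
Each realization has at most $m^2+m+2\le(m+1)^2$ points. ∎

### 5.2. Reweighting

Put
$$t_0=\frac{T(\xi_0)}{50+600\log(m+1)},\qquad\Psi(\xi)=T(\xi)-300\,t_0H(\xi).$$
Start with $\xi_0$. As long as the current design $\xi$, with weights $w$, satisfies $\lambda(\xi)\le t_0$, perform one of the following steps.

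1. If $\max_sw_s\le1/20$, apply Theorem 4.3 to the hat matrix of $\xi$ and $a=w$. Replace $w$ by whichever of $w^+$ and $w^-$ has the larger value of $\Psi$.
2. Otherwise halve one weight $w_s>1/20$ and renormalize.

When $\lambda(\xi)>t_0$, solve the scalar problem in the proof of Lemma 2.1 and return its optimal design.

**Theorem 5.2.** *The algorithm stops after at most $4L_m$ steps. It returns a design with at most $m+1$ points and efficiency at least $1/L_m$. In particular, Theorem 3.2 holds.*

*Proof.* We extend $T$ homogeneously to unnormalized weights. Let $h_s\ge-1/2$, and let $R_s$ denote the rows of $R$. The value $T(w(1+h))$ is the minimum of $\sum_s(1+h_s)|R_s-X_s|^2$ over the $N\times d$ matrices $X$ with $PX=X$. This sum is at least
$$\sum_s(1+h_s)|R_s|^2-2\|P\operatorname{diag}(h)R\|\,\|X\|+\tfrac12\|X\|^2 .$$
Consequently,
$$T(w(1+h))\ge T(w)+\sum_sh_s|R_s|^2-2\|P\operatorname{diag}(h)R\|^2. \tag{5.2}$$

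Since $H(\xi_0)\le2\log(m+1)$, we have $\Psi(\xi_0)\ge50t_0$. We show that each step increases $\Psi$ by at least $t_0/4$. In particular, the bound $\Psi\ge50t_0$ persists.

In step 1 take $h=\pm\varphi/2$. Since $R=(\mathrm{Id}-P)R$, inequality (4.6) gives
$$\|P\operatorname{diag}(h)R\|^2\le\tfrac74\lambda(\xi)\le\tfrac74t_0 .$$
The linear terms in (5.2) cancel when we average over the two signs. Together with (5.1), this yields
$$\tfrac12\big(\Psi(w^+)+\Psi(w^-)\big)\ge\Psi(w)-\tfrac72t_0+\tfrac{300}{80}t_0=\Psi(w)+\tfrac14t_0 .$$

In step 2 let $\xi'$ be the new design and $q=1-w_s/2<39/40$. Apply (5.2) with $h_s=-1/2$ and all other entries zero. Since $|R_s|^2\le\lambda(\xi)$, we get
$$qT(\xi')\ge T(\xi)-|R_s|^2\ge T(\xi)-t_0 .$$
Moreover, $\xi=q\xi'+(1-q)\delta_{x_s}$, so $qH(\xi')\le H(\xi)$ by concavity. Thus
$$\Psi(\xi')\ge\tfrac{40}{39}\big(\Psi(\xi)-t_0\big)\ge\Psi(\xi)+\tfrac{10}{39}t_0 .$$

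As $\Psi\le T^*$, there are at most $4T^*/t_0$ steps. By Lemma 5.1,
$$T^*/t_0\le100+1200\log(m+1)\le L_m .$$
By Lemma 2.1, the returned design has criterion value greater than $t_0$. Hence $T^*\le L_m\tau$, which is equivalent to (3.1) by (2.1). ∎

### 5.3. Adaptation to other norms

If the comparisons are combined by a norm other than the Euclidean one, the same argument gives $\log m$ in place of $\sqrt{\log m}$.

**Theorem 5.3.** *Every weak Chebyshev space $V$ of dimension $m$ is the range of a linear projection $\Pi$ of $C(\mathcal X)$ whose operator norm satisfies $1+\|\Pi\|_\infty\le200\log(m+1)$. Consequently, (3.1) holds for every norm on $\mathbb R^d$ with the factor $200\log(m+1)$ in place of $\sqrt{L_m}$.*

*Proof.* Fix a hat matrix $P$. For probability vectors $a$ put $Q(a)=\sum_{s,t}|P_{st}|\sqrt{a_sa_t}$. We first prove that
$$Q(a)\le9+14H(a). \tag{5.3}$$
Let $a$ maximize $Q-14H$, with maximal value $M$.

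Suppose that $\max_s a_s\le1/20$. For $y,y'\ge1/2$ we have $\sqrt{yy'}\ge\frac12(y+y')-\frac14(y-y')^2$. By Theorem 4.3 and the Cauchy–Schwarz inequality,
$$Q(a)-\tfrac12\big(Q(a^+)+Q(a^-)\big)\le\frac1{16}\sum_{s,t}|P_{st}|\sqrt{a_sa_t}\,(\varphi_s-\varphi_t)^2\le\frac{\sqrt7}{16}<\frac{14}{80}.$$
In view of (5.1), this contradicts maximality.

Hence $a_s>1/20$ for some $s$. If $a_s=1$, then $M\le1$. Otherwise let $a'$ arise from $a$ by setting this entry to zero and renormalizing. Then $Q(a)\le(1-a_s)Q(a')+2\sqrt{a_s}$ and $H(a)\ge(1-a_s)H(a')$. It follows that $M\le(1-a_s)M+2\sqrt{a_s}$, so $M<9$. This proves (5.3).

For a projection $\Pi$ onto $V$, let $\Lambda_\Pi(x)$ be the norm of the functional $g\mapsto(\Pi g)(x)$. Let $\mu$ be any probability measure on $\mathcal X$, and let $\nu$ be the average of $\mu$ and a design with nonsingular information matrix. Denote by $K$ the reproducing kernel of $V$ in $L^2(\nu)$.

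By Carathéodory's theorem, some design $\xi$ with at most $m(m+1)/2+1$ points has the same information matrix as $\nu$. Then $\Pi g=\int K(\cdot,y)g(y)\,d\xi(y)$ is a projection onto $V$, and $\Lambda_\Pi=\int|K(\cdot,y)|\,d\xi(y)$. Likewise, some design $\zeta$ with at most $m(m+1)/2+2$ points has the same information matrix and the same integral of $\Lambda_\Pi$ as $\nu$.

The design $(\xi+\zeta)/2$, with weights $w$, has the hat matrix $\big(\sqrt{w_sw_t}\,K(x_s,x_t)\big)$. Therefore (5.3) gives
$$\int\Lambda_\Pi\,d\mu\le2\iint|K|\,d\xi\,d\zeta\le4Q(w)\le36+56\log(m^2+m+3)\le185\log(m+1).$$
Since $\Lambda_\Pi(x)$ is convex in $\Pi$ and continuous in $x$, the minimax theorem yields $\inf_\Pi\|\Pi\|_\infty\le185\log(m+1)$. This proves the first assertion.

Finally, let $e$ belong to the dual unit ball of the given norm and put $g=e^Tf$. Then $|g-\Pi g|\le(1+\|\Pi\|_\infty)E(g)$. Moreover, $E(g)=E(g;S)\le E(f;S)$ for some $S$ with at most $m+1$ points. Taking the supremum over $e$ proves the second assertion. ∎

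## 6. Examples

Suppose that $V$ can interpolate arbitrary data at any $m$ points. Then $T$ vanishes for designs with at most $m$ points. For a design with $m+1$ points, let $a$ satisfy $\sum_sa_sv(x_s)=0$ for all $v\in V$ and $\sum_s|a_s|=1$. The range of $\mathrm{Id}-P$ is spanned by $(a_s/\sqrt{w_s})_s$. By the Cauchy–Schwarz inequality,
$$T(\xi)=\frac{|\sum_sa_sf(x_s)|^2}{\sum_sa_s^2/w_s}\le\Big|\sum_sa_sf(x_s)\Big|^2. \tag{6.1}$$

**Example 6.1 (One polynomial rival).** Let $V$ consist of the polynomials of degree less than $m$ on $[-1,1]$. For $d\le\lfloor\log_2m\rfloor+1$, take as components of $f$ the Chebyshev polynomials of degrees $m+2^r$, $0\le r<d$. By discrete orthogonality, the uniform design on the zeros of the Chebyshev polynomial of degree $2m+1$ has $T=d/2$.

Consider a design with $m+1$ points $x_s=\cos y_s$, and put $\alpha_l=\sum_sa_s\cos(ly_s)$ for $l\in\mathbb Z$. These are the Fourier coefficients of a measure of total variation at most $1$, and they vanish for $|l|<m$. The trigonometric polynomial
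$$h(y)=\sum_{|l|<2m}\Big(1-\frac{|l|}{2m}\Big)\alpha_{m+l}\,e^{ily}$$
therefore has no negative frequencies. It is a Fejér mean of a measure of total variation at most $1$, so $\|h\|_1\le1$ for normalized Lebesgue measure.

The inequality of Paley (1933) states that $\sum_{r\ge0}|\hat h(2^r)|^2\le c_P\|h\|_1^2$ for all $h$ without negative frequencies, where $c_P$ is an absolute constant. For $2^r\le m$ we have $|\alpha_{m+2^r}|\le2|\hat h(2^r)|$. Hence (6.1) gives $\tau\le4c_P$.

Every minimally supported design thus has efficiency at most $8c_P/d$. For the largest admissible $d$, this is less than $8c_P/\log(m+1)$. The orders in Theorems 3.2 and 3.4 are therefore sharp.

**Example 6.2 (Several rivals).** Let $k\le2^m$. Among the words of length $2m+1$ over an alphabet of eight letters, the proportion that agree with a given word in more than $m$ places is at most
$$\binom{2m+1}{m+1}8^{-m-1}<2^{-m}.$$
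We can therefore choose $k$ words $\omega_j$ successively so that any two agree in at most $m$ places.

Let $\mathcal X=\{1,\dots,2m+1\}\times\{1,\dots,8\}$, embedded in $\mathbb R$ in lexicographic order, and let $S_j$ be the graph of $\omega_j$. Identify $S_j$, in increasing order, with the $2m+1$ nodes of Example 6.1. Let $V_j$ be the polynomial space on $S_j$, extended by zero to $\mathcal X$. It is a weak Chebyshev space of dimension $m$.

Compare $V_j$ with $d_j'=\min\{d_j,\lfloor\log_2m\rfloor+1\}$ functions from Example 6.1, also extended by zero. In the remaining $d_j-d_j'$ comparisons use nominal functions from $V_j$. Give all comparisons weight $1$.

The uniform design on $\mathcal X$ has $T=\sum_jd_j'/16$. On the other hand, rival $j$ contributes to $T$ only if $S_j$ contains at least $m+1$ support points. For a minimally supported design this happens for at most one $j$, so $\tau\le4c_P$. The efficiency of every such design is at most
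$$64\,c_P\Big/\sum_{j=1}^k\min\{d_j,\log(m+1)\}.$$
This completes the proof of Theorem 3.3.

**Example 6.3 (The Chebyshev property is needed).** By Kashin (1977), there is a constant $c_0>0$ such that each $\mathbb R^{2m}$ contains an $m$-dimensional subspace on which $\sum_s|a_s|\ge c_0\sqrt m\,|a|$. Let $V$ be its orthogonal complement, regarded as a space of functions on $\{1,\dots,2m\}$. After a small perturbation and a decrease of $c_0$, the space $V$ interpolates at any $m$ points.

Let $f(s)$ be the $s$th unit vector. The uniform design has $T=1/2$, whereas (6.1) gives $\tau\le1/(c_0^2m)$. Without the sign condition on the determinants, the best efficiency can thus be of order $1/m$.

## 7. Concluding remarks

The number $m+1$ proposed by Braess and Dette (2013) does not describe exactly optimal designs, since the bound $n+1$ is attained on an open set of problems. For a common Chebyshev rival, and for nested polynomial rivals, it does describe designs that are optimal up to a factor of order $\log m$. This factor cannot be improved and does not depend on the number of comparisons. For unrelated rivals the losses add up, as specified in Theorem 3.3.

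The constants have not been optimized. For small $m$, the bound obtained from the Kadec–Snobar theorem is numerically better than Theorem 3.2. The nominal functions are arbitrary throughout, but the rivals are linear or contained in a linear space. Rivals with a free nonlinear parameter, such as the $E_{\max}$ model, are not covered. We also do not know whether Theorem 3.4 holds without the de la Garza property.
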